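\documentclass[12pt, a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\def\NN{\mathbb N}
\def\ZZ{\mathbb Z}
\def\RR{\mathbb R}
\def\EE{\mathbb E}
\def\cC{\mathcal C}
\def\cD{\mathcal D}
\def\cE{\mathcal E}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Rates of Approximation by ReLU Convolutional Neural Networks in Terms of Depth and Filter Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A one-channel convolutional neural network with zero-padding has two size parameters, the depth $J$ and the filter length $s$. Its approximation theory has been developed for short filters and large depth, mainly by imitating fully connected networks. In this paper we ask how far long filters can replace depth. We show that the worst-case uniform error on the unit ball of the H\"older space $W_\infty^r([-1,1]^d)$ has the exact order
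$(J^3s\log s)^{-r/d}+s^{-2J}$
for all $r>0$, $J\geq2$ and $s\geq2$, with constants depending only on $d$ and $r$. In particular, two layers are as good as any fixed number of layers precisely when $r<4d$. We also find the exact order when only a prescribed number of the layers may be nonlinear.
\end{abstract}

\noindent{\it Keywords}: deep learning, convolutional neural networks, small depth, ReLU, rates of uniform approximation, H\"older space

\noindent{\it Mathematics Subject Classification (2020)}: 68T07, 41A25, 41A46

\section{Introduction}

The approximation theory of convolutional neural networks (CNNs) is much younger than that of fully connected networks. Its basic model goes back to Zhou \cite{Zhou}. We use it in the form of Mao and Zhou \cite[Definition 2]{MaoZhou}, in which the bias vectors are arbitrary. Let $\sigma(t)=\max\{0,t\}$ be the ReLU and $D=[-1,1]^d$.

\begin{definition}\label{defCNN}
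Let $J,s\in\NN$ and $d_j=d+js$. Given filters $w^{(j)}:\ZZ\to\RR$ supported in $\{0,\dots,s\}$ and biases $b^{(j)}\in\RR^{d_j}$, put $h^{(0)}(x)=x$ and
\begin{equation}\label{layer}
h^{(j)}_i(x)=\sigma\Big(\sum_{k=1}^{d_{j-1}}w^{(j)}_{i-k}h^{(j-1)}_k(x)-b^{(j)}_i\Big),\qquad 1\leq i\leq d_j,\quad 1\leq j\leq J.
\end{equation}
We denote by $\cC_{J,s}$ the set of all functions $\beta\cdot h^{(J)}$ on $D$, for all filters, biases and $\beta\in\RR^{d_J}$.
\end{definition}

For $r>0$, the H\"older space $W^r_\infty(D)$ consists of the functions whose derivatives up to order $\lceil r\rceil-1$ are H\"older continuous with exponent $r+1-\lceil r\rceil$. We measure a set $\mathcal F$ of functions by
$$\cE(\mathcal F)=\sup_{\|F\|_{W^r_\infty(D)}\leq1}\ \inf_{f\in\mathcal F}\|F-f\|_{L_\infty(D)}.$$

Earlier estimates fix $s$ and let $J$ grow. Zhou \cite{Zhou} obtained the rate $\sqrt{\log J}\,J^{-1/2-1/d}$ for $r>d/2+2$. Mao and Zhou \cite{MaoZhou} obtained $J^{-\frac rd\frac{d+2}{d+4}}$, up to logarithms, for integers $r\leq d/2+2$, and Yang and Zhou \cite{YangZhou} improved this to $J^{-r/d}$ for $r<(d+3)/2$. These three proofs realize a shallow network by a CNN in which only the last layer is nonlinear. For related architectures, the rate $J^{-r/d}$ holds in the same range with several channels and constrained weights \cite{YangFengZhou}, and the rate $(J/\log J)^{-2r/d}$ holds with downsampling or pooling \cite{SJLH,Lin}.

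Mao and Zhou remark that one or two convolutional layers can already work well in practice, and they suggest a study of small depths. This leads to a question that we have not found in the literature: \textbf{how far can long filters replace depth?} In other words, what is the order of $\cE(\cC_{J,s})$ as a function of both variables? We answer this question for all $J,s\geq2$.

One could try to imitate the best fully connected networks. With width $O(N)$ and depth $O(L)$ these have error $O((N^2L^2\log N)^{-r/d})$, as shown by Shen, Yang and Zhang \cite{SYZ} for $r\leq1$ and by Nagler \cite{Nagler} for all $r$. A full $N\times N$ matrix fits into a filter of length $O(N^2)$, so this gives $(J^2s\log s)^{-r/d}$ once $J$ exceeds a constant depending on $d$ and $r$. The power of $J$ obtained in this way turns out not to be the right one. More seriously, the method says nothing about small depths, where no layer can be spared for locating the input, reading coefficients or multiplying.

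For small depths we instead expand the target function in ridge splines with integer directions and treat the frequency levels separately. Low frequencies are evaluated through an exact identity in which every layer gains two orders of accuracy. High frequencies are rounded by means of discrepancy theory and then decoded by only two layers. In both cases all directions share the weights of the later layers, which is what makes the network convolutional. For large depths we use almost all of the biases as a memory. The lower bound comes from a count of activation patterns which depends on the number of inputs of a neuron rather than on the width of the network.

\section{Main Results}

Our main theorem is proved in Section \ref{secproof}.

\begin{theorem}\label{main}
Let $d\in\NN$ and $r>0$. There are positive constants $c(d,r)$ and $C(d,r)$ such that for all integers $J\geq2$ and $s\geq2$,
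\begin{equation}\label{mainineq}
c(d,r)\,\Omega(J,s)\leq\cE(\cC_{J,s})\leq C(d,r)\,\Omega(J,s),\qquad
\Omega(J,s):=(J^3s\log s)^{-\frac rd}+s^{-2J}.
\end{equation}
\end{theorem}

For a fixed depth $J\geq2$ the network has $O(s)$ parameters, and the theorem reads
$$\cE(\cC_{J,s})\asymp\begin{cases}(s\log s)^{-r/d},&\text{if }r<2Jd,\\ s^{-2J},&\text{if }r\geq2Jd.\end{cases}$$
Thus the least depth $J\geq2$ that attains the order $(s\log s)^{-r/d}$ is $\max\{2,\lfloor r/(2d)\rfloor+1\}$. For comparison, the shallow rate of \cite{YangZhou} gives $s^{-r/d}$ for $r<(d+3)/2$. A second layer improves this rate by a logarithmic factor and works up to $r<4d$. At the other extreme, for fixed $s$ the order is $J^{-3r/d}$.

Since the constructions in \cite{Zhou,MaoZhou,YangZhou} have a single nonlinear layer, it is natural to ask what each further one contributes. Call a layer \emph{linear} if all arguments of $\sigma$ in (\ref{layer}) are nonnegative on $D$. Let $\cC^\ell_{J,s}\subset\cC_{J,s}$ be the set of outputs of networks in which at most $\ell$ layers are not linear.

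\begin{corollary}\label{cor}
Let $2\leq\ell\leq J$ and $s\geq2$. With constants depending only on $d$ and $r$,
$$\cE(\cC^\ell_{J,s})\asymp\Big(\ell^2Js\log\frac{Js}{\ell}\Big)^{-\frac rd}+\Big(\frac{Js}{\ell}\Big)^{-2\ell}.$$
\end{corollary}

For example, with a fixed filter length and two nonlinear layers the order is $(J\log J)^{-r/d}+J^{-4}$.

\section{Error Decomposition and Preliminary Analysis}

From now on $F$ belongs to the unit ball of $W^r_\infty(D)$ and is extended to $\RR^d$ with comparable norm \cite[Chapter VI]{Stein}. We write $\|\cdot\|$ for the uniform norm on $D$. Constants depend only on $d$ and $r$, except in Section \ref{secsmall}, where they may also depend on $J$. Non-integer subscripts of $\cC$ are rounded down, and piecewise linear functions are continuous. We fix
$$\eta=\frac1{2000(r+2d+2)},\qquad q=\lceil d/\eta\rceil.$$

Let $\varphi$ be the cardinal B-spline of degree $q-1$ with support $[0,q]$. For a constant $A=A(d)\in\NN$ chosen in the appendix and dyadic $n\in\{1,2,4,\dots\}$, put
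$$\Theta_n=\{\kappa\in\ZZ^d:\|\kappa\|_\infty=An\},\qquad\Lambda_n=\Theta_n\times\{k\in\ZZ:|k|\leq dAn+q\}.$$
Then $|\Theta_n|\asymp n^{d-1}$ and $|\Lambda_n|\asymp n^d$. An array $c\in\RR^{\Lambda_n}$ defines the sum of ridge splines
$$R_nc(x)=\sum_{(\kappa,k)\in\Lambda_n}c_{\kappa,k}\,\varphi(\kappa\cdot x-k).$$
The following decomposition is a variant of that of Petrushev \cite{Petrushev}. It is proved in the appendix.

\begin{lemma}\label{ridge}
For every dyadic $N$ there are arrays $c^{(n)}\in\RR^{\Lambda_n}$ such that
$$\Big\|F-\sum_{n\leq N^{1+\eta}}R_nc^{(n)}\Big\|\leq CN^{-r},\qquad\|c^{(n)}\|_2\leq Cn^{\frac12-r}\min\{1,N/n\}^{q-r}.$$
\end{lemma}

We next collect ways of building CNNs. A neuron can be switched off on $D$ by a large bias. This gives a \emph{placement principle}. Suppose that the neurons in layer $j$ of a ReLU network with $J$ hidden layers are placed at distinct positive multiples of $d$ not exceeding $js$. Suppose also that, for each $j\geq2$, the weight from position $t'$ in layer $j-1$ to position $t$ in layer $j$ depends only on $t-t'$ and vanishes unless $0\leq t-t'\leq s$. Then every linear combination of the neurons in the last layer belongs to $\cC_{J,s}$. The first layer needs no condition, because its neurons use disjoint parts of $w^{(1)}$.

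\begin{lemma}\label{calculus}
(i) The sets $\cC_{J,s}$ increase with $J$ and $s$.

(ii) If $s\geq2$ and $p\in\NN$, then $\cC_{J,p(s-1)}\subset\cC^J_{pJ,s}$.

(iii) Let $\gamma=1/\log_2(10d^2)$. If finitely many $f_i\in\cC_{J,s_i}$ satisfy $\sum_i(s_i/s)^\gamma\leq\frac12$, then $\sum_if_i\in\cC_{J,s}$.
\end{lemma}

\begin{proof}
For (i), switch off the new neurons or append linear layers with the delta filter. For (ii), a filter supported in $\{0,\dots,p(s-1)\}$ is a convolution of $p$ filters supported in $\{0,\dots,s\}$ \cite[Theorem 3]{Zhou}. Make the first $p-1$ of these layers linear by their biases, and cancel the resulting constants by the biases of the last one.

For (iii), first take two networks with filter length $s$. Place the $k$th neuron of layer $j$ at $3dk$ for the first network and at $d(3(k+j)+(-1)^j)$ for the second. Modulo $3$, the number $(t-t')/d$ is $0$ within the first network, $-(-1)^j$ within the second, and $(-1)^j$ between the two. The placement principle gives $\cC_{J,s}+\cC_{J,s}\subset\cC_{J,10d^2s}$. In general, the integers $h_i=\lfloor\gamma\log_2(s/s_i)\rfloor$ satisfy $\sum2^{-h_i}\leq1$. By Kraft's theorem there is a binary tree whose $i$th leaf has depth at most $h_i$. Adding along this tree, we need filter length at most $s(10d^2)^{-h}$ at depth $h$.
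\end{proof}

In particular, if the $s_i$ are bounded by a fixed number of geometric sequences that decrease from $t$, then $\sum f_i\in\cC_{J,Ct}$.

A \emph{plain sum of size $M$} is a function $v\mapsto b_0+\sum_{\mu=1}^{M'}\sigma(v-b_\mu)$ with $0\leq M'\leq M$. Constants are plain sums, and so is the identity on any bounded interval. A \emph{block network} with parameters $Q,K,M\in\NN$ consists of functions $u^{(j)}_{i,a}$ on $D$, indexed by a layer $1\leq j\leq J$, a site $0\leq i<jK$ and a channel $0\leq a<Q$. Each $u^{(1)}_{i,a}$ is a constant plus at most $M$ terms $\sigma(\alpha\cdot x-b)$, and
$$u^{(j)}_{i,a}=g^{(j)}_{i,a}\Big(\sum_{a'}B^{(j)}_{a,a'}u^{(j-1)}_{i,a'}+\sum_{a'}\widetilde B^{(j)}_{a,a'}u^{(j-1)}_{i-1,a'}\Big),\qquad j\geq2.$$
Here the matrices $B^{(j)},\widetilde B^{(j)}$ are arbitrary, and entries at missing sites are zero. The function $g^{(j)}_{i,a}$ is a plain sum of size $M$ if $j<J$, and any piecewise linear function with at most $M$ pieces if $j=J$. The output is $\sum_{i,a}u^{(J)}_{i,a}$.

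\begin{lemma}\label{block}
The output of a block network with $J\geq2$ layers belongs to $\cC_{J,20dQ^2KM}$.
\end{lemma}

\begin{proof}
Move the additive constants into the biases of the next layer. Each $u^{(j)}_{i,a}$ is then a sum (for $j=J$, a linear combination) of at most $2M$ neurons. The weight from a neuron of block $(i',a')$ to one of block $(i,a)$ depends only on $j$ and $(i-i',a,a')$. Let $p_j(a)=a$ for odd $j$ and $p_j(a)=Qa$ for even $j$. Place the $\mu$th neuron of block $(i,a)$ at
$$d\big(4M\,[2Q^2(i+j)+p_j(a)]+\mu\big)\leq16dQ^2KMj.$$
The numbers $p_j(a)-p_{j-1}(a')$ are distinct and lie in $(-Q^2,Q^2)$. Hence a difference of positions determines $(i-i',a,a')$. It lies in $[0,20dQ^2M]$ when $i-i'\in\{0,1\}$. The placement principle applies.
\end{proof}

For small depths we need the following special case, with one summand at each site. Let $v_1,\dots,v_K$ be piecewise linear ridge functions and $\Psi_1,\dots,\Psi_K$ univariate piecewise linear functions, all with at most $M$ pieces. Let $\psi_2,\dots,\psi_{J-1}$ be linear combinations of four plain sums of size $M$, \emph{the same for all $i$}. Then
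\begin{equation}\label{chains}
\sum_{i=1}^K\Psi_i\circ\psi_{J-1}\circ\dots\circ\psi_2\circ v_i\in\cC_{J,CKM}.
\end{equation}

The outer functions $\Psi_i$ will be chosen at random, in the spirit of the stratified sampling in \cite{KB,MaoZhou}. Let $\Psi\in C^4(\RR)$ vanish near $-\infty$, and let $\Psi''$ have compact support. For $h>0$ and $\omega$ uniformly distributed on $[0,1]$, put
$$\Psi^\omega(v)=h\sum_{b\in h(\ZZ+\omega)}\Psi''(b)\sigma(v-b),\qquad e^\omega=\Psi^\omega-\Psi.$$

\begin{lemma}\label{random}
We have $\EE e^\omega(v)=0$, and $e^\omega$ has Lipschitz constant at most $2h\|\Psi'''\|_{L_1}$. If $\|\Psi\|_{C^4}\leq C$ and $v,v'$ and the support of $\Psi''$ lie in $[-C,C]$, then
\begin{equation}\label{increment}
|e^\omega(v)|\leq C'h^2,\qquad|e^\omega(v)-e^\omega(v')|\leq C'h^2\Big(|v-v'|+\dist\Big(\frac{v-v'}h,\ZZ\Big)\Big).
\end{equation}
\end{lemma}

\begin{proof}
The first claim is the identity $\Psi(v)=\int\Psi''(b)\sigma(v-b)\,db$. The derivative of $e^\omega$ at $v$ is the error of a Riemann sum with step $h$ for $\Psi''\mathbf 1_{(-\infty,v)}$, whose total variation is at most $2\|\Psi'''\|_{L_1}$. This gives the second claim. The $1$-periodic Lipschitz function $B$ equal to $t(1-t)/2$ on $[0,1]$ satisfies $B''=\sum_{k\in\ZZ}\delta_k-1$. Two integrations by parts give
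$$h^{-2}e^\omega(v)=\Psi''(v)B\Big(\frac vh-\omega\Big)+\int_{-\infty}^vB\Big(\frac bh-\omega\Big)\big(\Psi^{(4)}(b)(v-b)-2\Psi'''(b)\big)\,db,$$
and (\ref{increment}) follows.
\end{proof}

We finally record two elementary facts.

(F1) A polynomial $P(t_0,\dots,t_m)$ of degree at most $q$ can be written as $\sum_\nu P_\nu(t_0+\nu_1t_1+\dots+\nu_mt_m)$, with $\nu\in\{0,\dots,q\}^m$. The univariate polynomials $P_\nu$ have degree at most $q$, depend linearly on $P$, and vanish at $0$ if $P$ does. Indeed, for $p\leq q$ the $p$th powers of these linear forms span the homogeneous polynomials of degree $p$, since a polynomial in $\nu$ of degree at most $q$ cannot vanish on the grid unless it is zero.

(F2) Let $\phi$ be a continuous piecewise polynomial of degree at most $q$ with integer knots, and let $\tau_i(t)=\sigma(1-|t-i|)$. Subtracting the piecewise linear interpolant shows that
$$\phi=\sum_i\phi(i)\tau_i+\sum_i\tau_i\tau_{i+1}Q_i(\tau_{i+1}),\qquad\deg Q_i\leq q-2.$$
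If $\phi$ has an integer period $p\geq3$, the same holds with $i\in\ZZ/p\ZZ$ and $\tau_i(t)=\sigma(1-\dist(t-i,p\ZZ))$.

\section{Proof of the Main Results}\label{secproof}

\subsection{Upper bound for small depths}\label{secsmall}

Fix $J\geq2$. The first lemma deals with low frequencies. It extends Yarotsky's sawtooth expansion of $v^2$ \cite{Yarotsky} to sums of ridge splines without using any additional layer.

\begin{lemma}\label{low}
For $c\in\RR^{\Lambda_n}$ and $\mu\geq n^{\eta/4}$ there is $f\in\cC_{J,Cn^d\mu}$ with $\|R_nc-f\|\leq C\|c\|_2\,n^{-3/2}\mu^{-2J}$.
\end{lemma}

\begin{proof}
We first take $c=\mathbf 1_E$, where $E\subset\Lambda_n$ involves $K\geq1$ directions $\kappa$. We claim that for every $m\in\NN$ there is $f\in\cC_{J,Cn^dm}$ with
\begin{equation}\label{indicator}
\|R_n\mathbf 1_E-f\|\leq C\sqrt{K\log2n}\ n^{2-2J}m^{-2J}.
\end{equation}

\emph{Step 1: an exact identity.} By (F2) and (F1), $\varphi$ is a sum of boundedly many functions $P\circ u$. Here $P$ is a polynomial of degree at most $q$ with $P(0)=0$, and $u$ is piecewise linear, is supported in $[-1,q+1]$, has integer knots, and maps $\ZZ$ into $\{0,\dots,q\}$. Split $E$ according to $k$ modulo $q+2$, so that the translates of $u$ in one direction do not overlap. By Lemma \ref{calculus}(iii) it suffices to approximate
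$$\sum_\kappa P(u_\kappa(\kappa\cdot x)),$$
where there are $K$ terms, and each $u_\kappa$ is piecewise linear with integer knots and maps $\ZZ$ into $\{0,\dots,q\}$.

For $a\in\ZZ/3\ZZ$ let $\lambda_a(t)=\sigma(1-3\dist(t-a/3,\ZZ))$. For $M\in\NN$ let $I_MP$ be the piecewise linear interpolant of $P$ on $\delta\ZZ$, where $\delta=1/(3M)$. The remainder formula for linear interpolation, written with a second divided difference, is
$$P(v)=I_MP(v)-\delta^2\sum_a\lambda_a\lambda_{a+1}\,P[v-\delta\lambda_{a+1},\,v,\,v+\delta\lambda_a],\qquad\lambda_a=\lambda_a(Mv).$$
The sum is a polynomial of degree at most $q$ in $v,\lambda_0,\lambda_1,\lambda_2$. By (F1),
\begin{equation}\label{identity}
P=I_MP+M^{-2}\sum_{\nu\in\{0,\dots,q\}^3}P_\nu\circ\psi_{\nu,M},\qquad\psi_{\nu,M}(v)=v+\sum_a\nu_a\lambda_a(Mv),
\end{equation}
where the $P_\nu$ have degree at most $q$ and coefficients bounded independently of $M$.

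Put $M_1=m$ and $M_2=\dots=M_J=nm$, and apply (\ref{identity}) successively with $M_1,\dots,M_{J-1}$. Write $\psi_j$ for any function $\psi_{\nu,M_j}$. Then $P$ becomes a sum of boundedly many terms of two kinds:
$$(I_{M_j}\widetilde P)\circ\psi_{j-1}\circ\dots\circ\psi_1\quad(1\leq j<J),\qquad(M_1\cdots M_{J-1})^{-2}\,\widetilde P\circ\psi_{J-1}\circ\dots\circ\psi_1.$$
The polynomials $\widetilde P$ have bounded coefficients. Starting from $[0,q]$, all arguments stay in $[0,Jq]$. On this interval $\psi_j$ is a linear combination of four plain sums of size $O(M_j)$, since its slope jumps repeat with period three. Moreover, $\psi_1\circ u_\kappa$ and $(I_{M_1}P)\circ u_\kappa$ have $O(nm)$ pieces on the range of $\kappa\cdot x$. By (\ref{chains}) and Lemma \ref{calculus}(i), each term of the first kind, summed over $\kappa$, belongs to $\cC_{J,Cn^dm}$.

Fix a term of the second kind and put $v^{(j)}_\kappa(x)=\psi_j\circ\dots\circ\psi_1(u_\kappa(\kappa\cdot x))$. Let $\Psi$ be $\widetilde P$ times a fixed smooth cutoff equal to $1$ on $[0,Jq]$. In the summand $\kappa$ replace $\Psi$ by $\Psi^{\omega_\kappa}$, with $h=1/M_J$ and independent $\omega_\kappa$. The result again belongs to $\cC_{J,Cn^dm}$. Since $M_1\cdots M_J=n^{J-1}m^J$, (\ref{indicator}) follows if, for some realization,
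\begin{equation}\label{process}
\|X\|\leq Ch^2\sqrt{K\log2n},\qquad X(x):=\sum_\kappa e^{\omega_\kappa}\big(v_\kappa^{(J-1)}(x)\big).
\end{equation}

\emph{Step 2: a net whose size does not depend on $m$.} An ordinary net in $D$ would produce an unwanted factor $\sqrt{\log m}$. We avoid it by using that the directions are integer vectors. Let $y_0=x$, and for $1\leq j\leq J$ let $y_j\in[0,1)^d$ be the fractional part of $M_1\cdots M_jx$. Let $\mathcal L$ be the set of affine forms in $y=(y_0,\dots,y_J)$ whose coefficients are integers of modulus at most $(C_*n)^{J+1}$, with $C_*$ a large constant. Divide $D$ into classes according to the values $\lfloor3K\xi(y)\rfloor$, $\xi\in\mathcal L$. These values are determined by the position of $y$ relative to $(2n)^{O(1)}$ hyperplanes in a space of fixed dimension. Hence there are $(2n)^{O(1)}$ classes.

On a given class, $v_\kappa^{(j)}$ coincides with an affine form in $y_0,\dots,y_j$ with integer coefficients of size $O(n^{j+1})$. For $j=0$ this holds because $\lfloor\kappa\cdot x\rfloor$ is constant on the class. Suppose that it holds for $j-1$. For $i<j$, the vector $M_jy_i$ is congruent modulo $\ZZ^d$ to $y_{i+1}$ or to $ny_{i+1}$. Thus
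\begin{equation}\label{congruence}
M_jv_\kappa^{(j-1)}\equiv\xi(y_1,\dots,y_j)\pmod1
\end{equation}
for a form $\xi$ with integer coefficients of size $O(n^{j+1})$. The functions $\lambda_a$ are $1$-periodic, and between consecutive points of $\frac13\ZZ$ they are affine with integer coefficients. As $\lfloor3\xi\rfloor$ is constant on the class, the assertion follows for $j$.

The argument also gives (\ref{congruence}) for $j=J$. Every form in $\mathcal L$ varies by at most $1/K$ on a class. So by (\ref{increment}), $X$ varies by at most $Ch^2$ on a class. At a fixed point, $X$ is a sum of $K$ independent centered variables bounded by $Ch^2$. Hoeffding's inequality and a union bound over one point from each class prove (\ref{process}), and hence (\ref{indicator}).

\emph{Step 3: general coefficients.} We may assume $c\geq0$ and $\|c\|_2=1$. Binary expansion gives $c=\sum_{b\geq0}2^{-b}\mathbf 1_{E_b}$ with $|E_b|\leq4^b$. Let $1/\vartheta=8Jd+4(d+1)/\eta$. We discard the terms with $2^{\vartheta b}>\mu$. Since $\|R_n\mathbf 1_E\|\leq|\Theta_n|$, this causes an error of at most $Cn^{d-1}\mu^{-1/\vartheta}\leq Cn^{-2}\mu^{-2J}$.

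To the other terms we apply (\ref{indicator}) with $m=\lceil\mu2^{-\vartheta b}\rceil$. By Lemma \ref{calculus}(iii), the resulting sum belongs to $\cC_{J,Cn^d\mu}$. The number $K_b$ of directions in $E_b$ satisfies
$$2^{-b}\sqrt{K_b}\leq\min\{1,C2^{-b}n^{d/2}\}\leq C(2^{-b}n^{d/2})^{4J\vartheta}\leq C2^{-4J\vartheta b}n^{1/4}.$$
The total error is therefore at most $Cn^{9/4-2J}\sqrt{\log2n}\,\mu^{-2J}\sum_b2^{-2J\vartheta b}\leq Cn^{-3/2}\mu^{-2J}$.
\end{proof}

At the highest frequencies there are more coefficients than neurons. We compress them with a dictionary of short patterns. Yarotsky \cite{Yarotsky} used such a dictionary for univariate Lipschitz functions and networks of depth six. Here only two hidden layers are available, and the errors of $n^{d-1}$ directions have to cancel.

We use the following rounding result. For any $T$ points $p_i\in\RR^d$ and any real numbers $c_i$, there are $z_i\in\{\lfloor c_i\rfloor,\lceil c_i\rceil\}$ such that
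\begin{equation}\label{discrepancy}
\Big|\sum_{p_i\in H}(z_i-c_i)\Big|\leq C(d)\,T^{\frac12-\frac1{2d}}\qquad\text{for every half-space }H.
\end{equation}
This is Matou\v sek's bound for the discrepancy of half-spaces \cite{Matousek}, which is trivial for $d=1$, combined with the bound of linear discrepancy by twice the hereditary discrepancy \cite{LSV}. Discrepancy was applied to shallow networks in \cite{MSX}.

\begin{lemma}\label{high}
Let $n$ be sufficiently large and $n^{-1/1000}\leq\rho\leq n^{1/1000}$. For $c\in\RR^{\Lambda_n}$ there is $f\in\cC_{2,s}$ with
$$s\leq Cn^d\,\frac{\log(1+\sqrt\rho)}{\log n},\qquad\|R_nc-f\|\leq C\|c\|_2\,n^{-1/2}\rho^{-1}.$$
\end{lemma}

\begin{proof}
We may assume $c\geq0$ and $\|c\|_2=\rho n^{d/2}$. The required accuracy is then $Cn^{(d-1)/2}$.

\emph{Step 1: rounding.} Partition $\Lambda_n$ into $2d$ sets, on each of which one coordinate of $\kappa$ is constant. Each set lies in an affine space of dimension $d$, so we can round $c$ on it by (\ref{discrepancy}). Since $\varphi(\kappa\cdot x-k)=\int\varphi'(t)\mathbf 1\{\kappa\cdot x-k\geq t\}\,dt$, we obtain a nonnegative integer array $z$ with
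$$\|R_n(c-z)\|\leq Cn^{\frac{d-1}2},\qquad\|z\|_1\leq C\rho n^d,\qquad\|z\|_2\leq C(1+\rho)n^{\frac d2}.$$
The second bound uses (\ref{discrepancy}) for a half-space containing all the points.

\emph{Step 2: words and groups.} Put
$$\lambda=\Big\lfloor\frac{\log n}{1000\log(1+\sqrt\rho)}\Big\rfloor\geq1,\qquad\mu=\lceil\lambda\rho\rceil,\qquad M=\lceil n^{0.45}\rceil.$$
A \emph{pattern} is a vector in $\ZZ_+^\lambda$ with sum at most $\mu$. The number of patterns is
$$Y=\binom{\lambda+\mu}\lambda\leq(\lambda+1)(1+\rho)^\lambda(1+1/\rho)^{\lambda\rho}\leq(\lambda+1)(1+\sqrt\rho)^{4\lambda}.$$
Thus $\lambda,\mu,Y\leq n^{0.01}$ for large $n$.

For each $\kappa$, cut the range of $k$ into windows of $\lambda$ consecutive integers. If $z_{\kappa,\cdot}$ has sum $m$ on a window, write it there as a sum of $\lceil m/\mu\rceil$ patterns. A pattern together with its direction and window is called a \emph{word}. There are at most $Cn^d/\lambda+\|z\|_1/\mu\leq Cn^d/\lambda$ words.

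Sort the words by direction, by window number modulo $q+4$, and by serial number within the window. The number of sorts is at most
$$C\sum_\kappa\big(1+\lambda\max_kz_{\kappa,k}\big)\leq Cn^{d-1}+C\lambda n^{\frac{d-1}2}\|z\|_2\leq Cn^{d-0.48}.$$
Cut each sort into as few \emph{groups} of at most $M$ words as possible. As $\lambda M\leq2n^{0.46}$, the number of groups satisfies $G\leq Cn^d/(\lambda M)$.

\emph{Step 3: decoding.} List the patterns as $\pi_1,\dots,\pi_Y$, put $L=\lambda+q+2$, and define
$$\Phi(v)=\sum_{i=1}^Y\sum_{k=0}^{\lambda-1}\pi_i(k)\varphi(v-iL-k),\qquad\Psi(v)=\int_{-\infty}^v\Phi.$$
Then $\Phi$ is supported in an interval of length $Cn^{0.02}$, and $\|\Psi'''\|_{L_1}\leq CY\mu\leq Cn^{0.02}$.

Consider a group with direction $\kappa$ whose $j$th word has pattern $\pi_{i_j}$ and a window starting at $k_j$. The intervals $I_j=[k_j-1,k_j+\lambda+q]$ are at distance at least $2$ from each other. Let $u(t)=t-k_j+i_jL$ on $I_j$, interpolate linearly between these intervals, and extend by constants. Let $g$ be the sum of the trapezoids which equal $1$ on $[k_j,k_j+\lambda+q-1]$ and vanish outside $I_j$. Both $u$ and $g$ have $O(M)$ pieces. The contribution of the group to $R_nz$ is exactly $g(t)\Phi(u(t))$ at $t=\kappa\cdot x$. We replace it by
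\begin{equation}\label{quotient}
\frac{\Psi^\omega(u(t)+\varepsilon g(t))-\Psi^\omega(u(t))}\varepsilon,\qquad\varepsilon=n^{-d-1},\quad h=n^{0.02}/M,
\end{equation}
with independent $\omega$ for different groups. By (\ref{chains}), the sum of these functions belongs to $\cC_{2,CGM}$, and $GM\leq Cn^d/\lambda$ as required.

By Lemma \ref{random}, the mean of (\ref{quotient}) differs from $g\,\Phi(u)$ by at most $\varepsilon\|\Phi'\|_\infty\leq C\varepsilon\mu$. These differences add up to at most $C$. By the same lemma, (\ref{quotient}) differs from its mean by at most $Cn^{0.04}/M$. All the functions involved have Lipschitz constants $n^{O(1)}$. Hoeffding's inequality on a net of $n^{O(1)}$ points therefore gives a realization whose total error is at most
$$C+C\sqrt{G\log n}\ n^{0.04}M^{-1}\leq C+Cn^{\frac d2-0.635}\sqrt{\log n}\leq Cn^{\frac{d-1}2}.\qedhere$$
\end{proof}

\begin{proposition}\label{small}
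For $J,s\geq2$ we have $\cE(\cC_{J,s})\leq C(d,r,J)\big((s\log s)^{-r/d}+s^{-2J}\big)$.
\end{proposition}

\begin{proof}
Let $t$ be large, choose a dyadic $N$ with $N^d\asymp t\log t$, and apply Lemma \ref{ridge}.

For $n<N^{1-\eta}$ we use Lemma \ref{low} with $\mu=tn^{-d-\eta/(4J)}$. This is admissible because $n^{d+\eta/2}\leq N^{d-\eta/2}\leq t$. The filter length is $Ctn^{-\eta/(4J)}$, and the error is at most
$$Cn^{-1/2}\,n^{2Jd-r}t^{-2J}\leq Cn^{-1/2}(t^{-2J}+N^{-r}).$$
The last inequality is clear if $r\geq2Jd$. If $r<2Jd$, it follows from $n^{2Jd-r}t^{-2J}\leq CN^{-r}N^{-\eta(2Jd-r)}(\log N)^{2J}$.

For $N^{1-\eta}\leq n\leq N$ we use Lemma \ref{high} with $\rho=(N/n)^{r+1}$. The filter length is at most $Ct(n/N)^{1/2}$, and the error is at most $CN^{-r}n/N$.

For $N<n\leq N^{1+\eta}$ we use Lemma \ref{high} with $\rho=(N/n)^{2d+2}$. The filter length is at most $CtN/n$, and the error is at most $CN^{-r}N/n$, since $q\geq2d+3$. In the last two cases $\rho$ is admissible by the choice of $\eta$.

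By Lemma \ref{calculus}, the sum of all these networks belongs to $\cC_{J,Ct}$. Its distance from $F$ is at most $C(N^{-r}+t^{-2J})$. This proves the claim for large $s$. For bounded $s$, take the zero function.
\end{proof}

\subsection{Upper bound for large depths}

We may now lose a constant factor in the depth. Fix an integer $M\geq2$. A \emph{program} acts on a bounded number of real registers, which initially hold $x_1,\dots,x_d$ and zeros. A step either applies an affine map to the registers, at no cost, or applies a plain sum of size $H^2M$ to one register, at cost $H\in\NN$. The result is the final content of one register.

\begin{lemma}\label{program}
The result of a program of total cost at most $L\geq1$ belongs to $\cC_{CL,CM}$.
\end{lemma}

\begin{proof}
We use a block network with $K=1$ and a bounded number of channels. The registers are kept at one site $i_0$. Any entry can be passed on or erased, by taking the identity or zero for $g^{(j)}_{i,a}$. A run of affine steps takes one layer.

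For two auxiliary channels $X$ and $Y$, with $Y=0$ at first, repeat for $H$ layers the update $X_i\leftarrow X_{i-1}$, $Y_i\leftarrow Y_i+X_i$. Then $Y_i$ is the sum of the original $X_i,\dots,X_{i-H+1}$. This procedure copies a register to the sites $i_0,\dots,i_0+H-1$. Split the given plain sum into $H^2$ plain sums of size $M$. In $O(H)$ layers each of the $H$ sites evaluates $H$ of them and accumulates the values. The same procedure then collects the total at site $i_0+H-1$, and we move the other registers there. The step takes $O(H)$ layers, so Lemma \ref{block} gives the claim.
\end{proof}

Programs can carry out the following operations, where $y,L\in\NN$. Operations (b) and (e) are forms of bit extraction \cite{BMM,Yarotsky2}, while (c) and (d) follow \cite{Yarotsky}.

(a) \emph{Prescribed values $z_1,z_2,\dots$ on at most $H^2M$ disjoint compact intervals can be produced at cost $O(H)$.} Use $z_1+\Gamma\sum_k(\sigma(t-b_k)-\sigma(t-b_k'))$, where $b_k$ is the midpoint of the $k$th gap, $b_k'=b_k+(z_{k+1}-z_k)/\Gamma$, and $\Gamma$ is large.

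(b) \emph{For constants $p,\varepsilon>0$ and $|t|\leq pM^y$, the number $\lfloor t/p\rfloor$ can be found at cost $O(y)$, provided that the fractional part of $t/p$ is at most $1-\varepsilon$.} Shift $t$ by $pM^y$. Then find the digits in base $M$ by (a), starting from the leading one and subtracting each in turn. In particular, integers can be divided exactly by an integer constant.

(c) \emph{For $|t|\leq pM^y$, the number $\dist(t,p\ZZ)$ can be found at cost $O(y)$.} Iterate $\dist(t,p\ZZ)=\dist(\dist(t,pM\ZZ),p\ZZ)$. Each stage has $O(M)$ knots with slope jumps $\pm2$.

(d) \emph{A fixed polynomial can be evaluated at arguments bounded by $M^y$, with error $M^{-y}$, at cost $O(y)$.} By scaling and polarization it suffices to treat $P(v)=v(1-v)$ on $[0,1]$. Iterate $P(v)=I(v)+M^{-2}P(\dist(Mv,\ZZ))$, where the interpolant $I$ of $P$ on $M^{-1}\ZZ$ has equal slope jumps.

(e) \emph{If $y=O(L)$, a table of $O(L^3M/y)$ integers in $[0,M^y)$ can be read at cost $O(L)$.} Pack $B=\lceil L/y\rceil$ consecutive entries into one integer, as its digits in base $M^y$. By (b), write the index as $Bi+i'$ with $0\leq i'<B$. There are $O(L^2M)$ packed integers, so (a) gives the $i$th one at cost $O(L)$. Extract its digits $z_{B-1},\dots,z_0$ by (b), at total cost $O(By)=O(L)$, and accumulate $\sum_j\sigma(z_j-M^y|i'-j|)=z_{i'}$.

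\begin{proposition}\label{large}
There is $J_0=J_0(d,r)$ such that $\cE(\cC_{J,s})\leq C(J^3s\log s)^{-r/d}$ for $J\geq J_0$ and $s\geq2$.
\end{proposition}

\begin{proof}
Let $L\in\NN$, $n=\lceil(L^3M\log M)^{1/d}\rceil$ and $y=\lceil C_0\log n/\log M\rceil$, with a large constant $C_0$. Then $y\asymp\log n/\log M$ and $y=O(L)$. We construct a program of cost $O(L)$ and error $O(n^{-r})$.

We encode $F$ by rounded higher differences, a classical device which is also used in \cite{Nagler}. Put $z_k=\lfloor n^rF(k/n)\rfloor$ for $k\in\ZZ^d$, and let $\Delta$ be the forward difference in $k_1$. Since $q>r$, the integers $\Delta^qz_k$ are bounded. Cover the indices with $\|k\|_\infty\leq n+q$ by $O(n^d/\lambda)$ segments $\{k'+ie_1:0\leq i<\lambda\}$, where $k_1'\in\lambda\ZZ$ and $\lambda=\lceil c_0\log n\rceil$. On a segment, Newton's formula gives
\begin{equation}\label{newton}
z_{k'+ie_1}=\sum_{a=0}^{q-1}\binom ia\Delta^az_{k'}+\sum_{j=0}^{i-q}\binom{i-1-j}{q-1}\Delta^qz_{k'+je_1}.
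\end{equation}
The last sum depends only on $i$ and on the pattern $(\Delta^qz_{k'+je_1})_{0\leq j<\lambda}$. If $c_0$ is small, there are $O(LM)$ such pairs, and (a) evaluates this sum from $i$ and the number of the pattern. We store that number and the $q$ integers $\Delta^az_{k'}$, shifted to be nonnegative, in tables indexed by the segment. These tables have $O(n^d/\lambda)=O(L^3M/y)$ entries below $M^y$. By (b), (e), (a) and (d), a program of cost $O(L)$ computes $z_k$ from $k$ with error at most $1$.

Let $\phi$ be the kernel of the scheme which on $[j,j+1]$ uses Lagrange interpolation at $j,\dots,j+q$. It is a continuous piecewise polynomial supported in $[-q,1]$. The tensor product scheme is local and reproduces polynomials of degree $q$, so
$$\Big\|F-\sum_kn^{-r}z_k\prod_{i=1}^d\phi(nx_i-k_i)\Big\|\leq Cn^{-r}.$$
Let $p=q+2$, and let $\phi_p$ be the $p$-periodization of $\phi$. The part of the sum with $k\in a+p\ZZ^d$ equals
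\begin{equation}\label{residue}
n^{-r}z_{k(x)}\prod_{i=1}^d\phi_p(nx_i-a_i),\qquad k_i(x)=a_i+p\Big\lfloor\frac{nx_i-a_i+q}p\Big\rfloor.
\end{equation}
Where the product is nonzero, the fractional parts in (\ref{residue}) are at most $1-1/p$. There (b) finds $k(x)$, and we obtain $n^{-r}z_{k(x)}$ within $n^{-r}$. We truncate the computed value to a fixed interval containing all $n^{-r}z_k$, so that it is also bounded where the product vanishes. By (F2), the product is a fixed polynomial in functions that (c) computes exactly. So (d) evaluates (\ref{residue}) with error $O(n^{-r})$ on all of $D$. We add the $p^d$ residue classes.

Now take $M=s$. By Lemmas \ref{program} and \ref{calculus}, the result belongs to $\cC_{CL,Cs}\subset\cC_{J_0L,s}$ for some $J_0=J_0(d,r)$. It remains to choose $L=\lfloor J/J_0\rfloor$.
\end{proof}

\subsection{Lower bound}

For the corollary we allow unequal filters. Let $\cD_{J,s}\supset\cC_{J,s}$ be defined as in Definition \ref{defCNN}, but with $w^{(j)}$ supported in $\{0,\dots,s_j\}$ and $d_j=d_{j-1}+s_j$, for arbitrary $s_j\in\NN$ with $\sum s_j\leq Js$. The general estimate of the VC dimension in \cite{BHLM} leads to $J^3s\log(Js)$, which is too large when $\log J\gg\log s$. We refine the argument with connected components that goes back to Warren \cite{Warren}.

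\begin{lemma}\label{VC}
Let $J,s\geq2$. If the functions in $\cD_{J,s}$ take all $2^m$ patterns of strict signs on $m$ points of $D$, then $m\leq CJ^3s\log s$.
\end{lemma}

\begin{proof}
Fix $s_1,\dots,s_J$, for which there are at most $(Js)^J$ choices. Let $b$ collect the biases, and let $w\in\RR^V$ collect the filters and $\beta$. Then $V\leq CJs$, and the total number of parameters is at most an integer $Z\asymp J^2s$.

A \emph{node} of level $j\leq J$ is a pair of one of the $m$ points and a neuron of layer $j$. The outputs at the $m$ points are the nodes of level $J+1$. The \emph{ancestors} of a node are the nodes of lower level at the same point that are joined to it by a path. Let $p_v(w,b)$ be the argument of $\sigma$ at the node $v$, or the output if $v$ has level $J+1$. A small change of the biases makes all $p_v$ nonzero. It therefore suffices to count the vectors $\epsilon=(\operatorname{sgn}p_v)_v$ without zero entries that occur.

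Given $\epsilon$, replace $\sigma$ at each node by the identity or by zero according to its sign. This turns $p_v$ into a polynomial $p_v^\epsilon$, which is affine in $b$, has degree at most $J+1$ in $w$, and depends only on the signs of the ancestors of $v$. Choose $\delta_v>0$ so small that the system
\begin{equation}\label{margin}
\epsilon_vp_v^\epsilon(w,b)\geq\delta_v,
\end{equation}
taken over all $v$, is solvable for each $\epsilon$ that occurs. A polynomial image of the parameter space in $\RR^{Z+1}$ has measure zero. So we can also arrange that equality never holds in more than $Z$ of the inequalities (\ref{margin}) at once.

\emph{Encoding.} Fix an $\epsilon$ that occurs. Let $S_{J+1}$ be the set of all nodes, and $A_{J+1}'=\emptyset$. For $j=J+1,\dots,1$ we proceed as follows. Let $X_j$ be the set where (\ref{margin}) holds for $v\in S_j$, with equality for $v\in A_j'$. Choose a point of $X_j$ at which the set $A_j\subset S_j$ of equalities is maximal. Let $A_{j-1}'$ consist of the nodes of $A_j$ of level less than $j$. Let $S_{j-1}$ be the union of $A'_{j-1}$ and the set of ancestors of $A_j$. The chosen point lies in $X_{j-1}$, so the process continues. Each $S_j$ contains the ancestors of its nodes and has only levels at most $j$.

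Let $Y_j$ be the algebraic set defined by the equalities in $A_j$, and let $\Gamma_j$ be its connected component through the chosen point. By maximality, $X_j\cap Y_j$ is open and closed in $Y_j$. Hence $\Gamma_j\subset X_j$, and at every point of $\Gamma_j$ the true signs on $S_j$ are given by $\epsilon$.

We record the sets $A_j$, the signs on them, and the number of $\Gamma_j$ in a fixed enumeration of the components of $Y_j$. This record determines $\epsilon$. Indeed, $S_0=\emptyset$, and the signs on $S_{j-1}$ and $A_j$ determine $Y_j$, hence $\Gamma_j$, hence the signs on $S_j$.

\emph{Counting components.} The set $Y_j$ is given by at most $Z$ linear equations in $b$. For each of the at most $4^Z$ square submatrices of this system, consider the $w$ for which the submatrix is nonsingular and its order is the rank of the augmented matrix. The parts of $Y_j$ above these sets cover $Y_j$, and each is homeomorphic to the product of its base with a Euclidean space. After adjoining the reciprocal of the determinant, a base becomes an algebraic set in $\RR^{V+1}$ defined by polynomials of degree $O(ZJ)$. An algebraic set in $\RR^n$ defined by polynomials of degree at most $k$ has at most $k(2k-1)^{n-1}$ components \cite{Milnor}. So $Y_j$ has at most $4^Z(CZJ)^{V+1}\leq s^{CZ}$ components.

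\emph{Counting sets.} There are at most $(mZ+1)^{2Z}$ choices of $A_{J+1}$ and $A_J$. For $j<J$, the set $B_j=A_j\setminus A_j'$ consists of ancestors of $A_{j+1}$. At most $Z\prod_{i=l}^j(s_{i+1}+1)$ of these ancestors have level $l$. Give each of them the weight $\prod_{i=l}^j(2s_{i+1}+2)^{-1}$, and give a set the product of the weights of its nodes. The weights of the ancestors add up to at most $Z$. So, given $A_{j+1}$, the weights of all possible $B_j$ add up to at most $e^Z$. Consequently, given $A_J$, the product weights of all sequences $(B_{J-1},\dots,B_1)$ add up to at most $e^{JZ}$.

On the other hand, a node of $B_j$ of level $l$ belongs to $A_j,\dots,A_l$ and to no other $B_{j'}$. Thus the factor $(2s_{i+1}+2)^{-1}$ occurs at most $|A_i|\leq Z$ times in the weight of a sequence. By the inequality of arithmetic and geometric means, this weight is at least $(2s+2)^{-JZ}$. There are therefore at most $(2e(s+1))^{JZ}$ sequences.

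The signs on the $A_j$ allow at most $2^{Z(J+1)}$ choices. Altogether,
$$2^m\leq(Js)^J(mZ+1)^{2Z}s^{CJZ}.$$
Since $\log Z\leq CJ\log s$, this implies $m\leq CJZ\log s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The upper bound follows from Proposition \ref{small} for $J<J_0$ and from Proposition \ref{large} for $J\geq J_0$. We prove the lower bound for the larger set $\cD_{J,s}$.

Let $n$ be the least integer such that $n^d$ exceeds the bound in Lemma \ref{VC}. Divide $D$ into $n^d$ equal cubes. Some pattern of signs at their centers is taken by no function in $\cD_{J,s}$. The unit ball of $W^r_\infty(D)$ contains a sum of smooth bumps with disjoint supports which takes the values $\pm cn^{-r}$ at the centers, with these signs. Hence $\cE(\cD_{J,s})\geq cn^{-r}\geq c'(J^3s\log s)^{-r/d}$.

This suffices when $J\geq2r/d$, because then
\begin{equation}\label{dominate}
s^{-2J}\leq2^{-J}s^{-2r/d}\leq C(J^3s\log s)^{-r/d}.
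\end{equation}
For $J<2r/d$ we count linear pieces, as in \cite{Yarotsky}. On the first coordinate axis, a function in $\cD_{J,s}$ has at most $\prod_j(d_j+1)\leq Cs^J$ pieces. So it is affine on a subinterval of $[-1,1]$ of length at least $cs^{-J}$. Its distance from $x_1^2$ is therefore at least $c's^{-2J}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $S=Js/\ell\geq2$, $s'=\max\{2,\lfloor J/\ell\rfloor(s-1)\}$ and $s''=\lceil S\rceil+1$. Then $S/4\leq s'\leq s''\leq2S$, and
$$\cC_{\ell,s'}\subset\cC^\ell_{J,s}\subset\cD_{\ell,s''}.$$
The first inclusion follows from Lemma \ref{calculus}, after appending linear layers. For the second, mark $\ell$ layers that include all nonlinear ones. Merge every other layer into the next marked layer by convolving the filters, or into the output if no marked layer follows. The constant that may appear in the output is supplied by one extra neuron, for which we lengthen the last filter by a zero.

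By the proof of Theorem \ref{main}, $c\,\Omega(\ell,s'')\leq\cE(\cC^\ell_{J,s})\leq C\,\Omega(\ell,s')$. Both sides have the order $\Omega(\ell,S)$. This is clear for $\ell<2r/d$, and otherwise follows from (\ref{dominate}).
\end{proof}

\section{Discussion}

A network in $\cC_{J,s}$ has about $J^2s$ parameters. By the theorem of DeVore, Howard and Micchelli \cite{DHM}, which is the benchmark used in \cite{MaoZhou}, parameters that depend continuously on $F$ cannot give a worst-case error below $c(J^2s)^{-r/d}$. The first term in (\ref{mainineq}) is smaller by the factor $(J\log s)^{-r/d}$. Thus continuous selection is already suboptimal for two convolutional layers when $r<4d$.

The condition $J\geq2$ cannot be dropped. For $J=d=r=1$, an output has at most $s+2$ linear pieces, and a zigzag function shows that $\cE(\cC_{1,s})\geq c/s$. The logarithmic gain needs the second layer.

Our upper bounds use the arbitrary bias vectors of Definition \ref{defCNN}. They make no claim about the variant in \cite{Zhou}, where the middle entries of each bias vector are equal. We have also made no attempt to keep the parameters small or to optimize the dependence of the constants on $d$ and $r$. The lower bounds hold without any restriction on the parameters.

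\section*{Appendix}

We prove Lemma \ref{ridge}. We split a polynomial approximation of $F$ into dyadic blocks, write each block as a sum of ridge polynomials, and expand their profiles in B-splines.

Let $\mathbb B$ be the ball of radius $2\sqrt d$ about the origin. For a univariate $g$ and a unit vector $\theta$, the norm $\|g\|_*=\|g(\theta\cdot x)\|_{L_2(\mathbb B)}$ is an $L_2$ norm with weight proportional to $(4d-t^2)^{(d-1)/2}$. Let $U_k$ be the corresponding orthonormal Gegenbauer polynomials, let $\nu_k=\binom{k+d-1}{d-1}$, and let $d\theta$ be the uniform probability measure on the unit sphere. We use two known results, both trivial for $d=1$.

First, by \cite{Petrushev}, every polynomial $p$ of degree at most $m$ satisfies
\begin{equation}\label{radon}
p(x)=\sum_{k=0}^m\nu_k\int a_k(\theta)U_k(\theta\cdot x)\,d\theta,\qquad a_k(\theta)=\int_{\mathbb B}p(y)U_k(\theta\cdot y)\,dy.
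\end{equation}
Second, by \cite{MNW}, there is $c(d)>0$ with the following property. If every point of the sphere is within $c(d)/m$ of a finite subset, then this subset carries a cubature formula with weights $\lambda_\theta\geq0$ that is exact for polynomials of degree $2m$. We choose $A$ so large that this applies to $\{\kappa/|\kappa|:\kappa\in\Theta_m\}$ for every $m$.

\begin{proof}[Proof of Lemma \ref{ridge}]
Apply the cubature to the square of the reproducing kernel, centered at $\theta$, of the spherical polynomials of degree at most $m$. This shows that $\lambda_\theta$ is at most the reciprocal of the dimension of that space. In particular $\lambda_\theta\nu_k\leq1$ for $k\leq m$. By (\ref{radon}), we have $\|p\|^2_{L_2(\mathbb B)}=\sum_k\nu_k\int a_k^2\,d\theta$. Discretizing this identity and (\ref{radon}), with $g_\theta=\lambda_\theta\sum_k\nu_ka_k(\theta)U_k$, we obtain
\begin{equation}\label{ridgepoly}
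p(x)=\sum_\theta g_\theta(\theta\cdot x),\qquad\sum_\theta\|g_\theta\|_*^2=\sum_{\theta,k}\lambda_\theta^2\nu_k^2a_k(\theta)^2\leq\|p\|^2_{L_2(\mathbb B)}.
\end{equation}

Let $\chi$ be a smooth cutoff which equals $1$ on $[-\sqrt d,\sqrt d]$ and has compact support in $(-2\sqrt d,2\sqrt d)$. Put $G_\theta=\chi g_\theta$. The polynomials $U_k^{(j)}$ are orthogonal for the weight $(4d-t^2)^{j+(d-1)/2}$, with norms $O(k^j)$. Hence $\|G_\theta^{(j)}\|_{L_2(\RR)}\leq Cm^j\|g_\theta\|_*$ for $0\leq j\leq q$.

For $\theta=\kappa/|\kappa|$ and dyadic $n\geq m$, let $\Pi_n$ be the orthogonal projection of $L_2(\RR)$ onto the closed span of the functions $\varphi(\frac nm|\kappa|t-k)$, $k\in\ZZ$. These spline spaces are nested, and their mesh size has order $1/n$. By the approximation order of splines \cite{DL}, $\|G_\theta-\Pi_nG_\theta\|_{L_2}\leq C(m/n)^q\|g_\theta\|_*$. Consider the expansion
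$$G_\theta=\Pi_mG_\theta+\sum_{n>m}(\Pi_n-\Pi_{n/2})G_\theta.$$
By the $L_2$ stability of B-splines \cite{DL}, the coefficients of its term of level $n$ have $\ell_2$ norm at most $C\sqrt n\,(m/n)^q\|g_\theta\|_*$. In particular the series converges uniformly. Now put $t=\theta\cdot x$, note that $\frac nm\kappa\in\Theta_n$, and omit the B-splines that vanish on $D$. By (\ref{ridgepoly}), on $D$ we have
\begin{equation}\label{polyexp}
p=\sum_{n\geq m}R_nc^{(m,n)},\qquad\|c^{(m,n)}\|_2\leq C\sqrt n\,(m/n)^q\|p\|_{L_2(\mathbb B)}.
\end{equation}

Jackson's theorem gives polynomials $P_m$ of degree at most $m$ with $\|F-P_m\|_{L_\infty(\mathbb B)}\leq Cm^{-r}$. Apply (\ref{polyexp}) to $P_1$ and to $P_m-P_{m/2}$ for dyadic $2\leq m\leq N$, and add the results. Since $q>r$, we get $P_N=\sum_nR_nc^{(n)}$ on $D$, with
$$\|c^{(n)}\|_2\leq C\sqrt n\sum_{m\leq\min\{n,N\}}m^{-r}(m/n)^q\leq Cn^{\frac12-r}\min\{1,N/n\}^{q-r}.$$
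Finally, $\|R_nc\|\leq|\Theta_n|^{1/2}\|c\|_2$. As $\eta q\geq d$, the terms with $n>N^{1+\eta}$ contribute at most
$$CN^{-r}\sum_{n>N^{1+\eta}}n^{d/2}(N/n)^q\leq CN^{-r}N^{(1+\eta)d/2-\eta q}\leq CN^{-r}.\qedhere$$
\end{proof}

\end{document}
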